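# A Short Proof of the Non-Centrality Theorem for Saturated Fixed-Effect Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Halkiewicz (2026) showed that classical measurement error of variance $c^2/n$ shifts the limiting law of the fixed-effect $t$-statistic from $N(0,1)$ to $N(\eta,1)$. We prove that theorem in full from one elementary variance bound and Taylor's formula. Applied to the fixed-effect projection, the bound controls the Hessian, the bias and the residual scale. Applied to a single column of the projection, it controls the score weights. No leverage condition, maximal inequality or conditional central limit theorem is needed. The argument also covers the boundary regimes that the original theorem excludes.

## 1. Introduction

Weak-instrument diagnostics derive critical values from limit laws along a drifting sequence of models (Staiger and Stock, 1997; Stock and Yogo, 2005). Halkiewicz (2026) carries this approach over to regressions with many fixed effects and a mismeasured treatment.

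Suppose there are about $\rho n$ fixed effects, the within variance of the treatment is about $\tau^2/n$, and the measurement error has variance $c^2/n$. The main result of that paper, its Theorem 2, says that the $t$-statistic at the true coefficient $\beta_0$ satisfies

$$
T\Rightarrow N(\eta,1),\qquad \eta=-\frac{\beta_0c^2\sqrt{1-\rho}}{\sigma\sqrt{\tau^2+c^2}}. \tag{1}
$$

The paper's critical values and breakdown reliability are obtained by inverting this limit.

We give a shorter proof of (1), based on two choices. First, signal and noise are added together and standardized before they are projected. Their sum has independent coordinates, so it can be treated as a single regressor. Second, the characteristic function of the score is averaged over that regressor before any limit is taken. Only a moment of the score weights is then needed. A squared weight is itself a quadratic form, so the bound used for the denominator also supplies this moment.

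> **What the proof uses.** Apart from Lemma 1, which is proved below, the tools are elementary moment inequalities, Taylor's formula, bounded convergence, Lévy's continuity theorem and Slutsky's theorem. No result of Halkiewicz (2026) is invoked.

### 1.1. Scope and relation to prior work

**Relation to the original proof.** The only earlier proof of (1) that we know is the original one. It rests on five lemmas, Rosenthal's inequality and a conditional Lyapunov theorem. We keep its division of the numerator into a score and a bias, and replace the supporting arguments as follows.

| Task | Halkiewicz (2026) | Here |
|---|---|---|
| Hessian, bias and residual scale | Quadratic-form, Hessian and attenuation lemmas, with five forms estimated separately | Lemma 1 for the projection |
| Small score weights | Assumed for the signal; Rosenthal's inequality and a union bound for the noise | Lemma 1 for a rank-one matrix |
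| Normal limit | Conditional Lyapunov theorem, then a lemma removing the conditioning | One Taylor bound |

**Independent errors only.** The cluster-robust theorem of that paper is a separate result under different assumptions, and is not treated here.

The note makes three contributions.

1. It gives a short, complete proof of (1), under either of the original treatment-balance conditions (Theorem 1 and Corollary 1).
2. It removes the eighth-moment, leverage, variance-limit and Lindeberg conditions in Assumption 1 of that paper.
3. It extends the limit to $\tau^2=0$, $\tau^2=\infty$ and $\rho=1$, and to other rates of vanishing noise (Section 4).

### 1.2. Related literature

The ingredients are classical. Lemma 1 is a bilinear version of the standard variance bound for quadratic forms (see Whittle, 1960), and the quadratic version also appears in Halkiewicz (2026). The factor-by-factor comparison of characteristic functions is the textbook argument for Lyapunov's theorem (Billingsley, 1995, Section 27).

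Identity (5) below is the usual relation between a $t$-statistic and a partial correlation, whose Gaussian theory is due to Fisher (1924). Shah and Bühlmann (2019, Theorem 1) use this relation to obtain a centered normal limit with a fixed number of controls. They assume an averaged third-moment condition on the residualized regressor, of the kind we derive in (7). Lei, Bickel and El Karoui (2018) obtain small least-squares weights from independence of the design entries, under stronger moment conditions.

Cattaneo, Jansson and Newey (2018) prove asymptotic normality with proportionally many controls and no measurement error. They use a martingale central limit theorem for quadratic forms and keep leverage bounded away from one.

Section 2 gives the setup and the variance bound, and Section 3 proves the theorem. Sections 4 and 5 cover the boundary regimes and conclude. Two by-products are proved in the Appendix.

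## 2. Setup

For each $n$, consider vectors in $\mathbb R^n$ satisfying

$$
Y=X\beta+D\alpha+u,\qquad X^*=X+\nu,
$$

where $D$ is the matrix of fixed-effect dummies and has rank $d$. Let $M$ be the orthogonal projection onto $\operatorname{col}(D)^\perp$, with rank $m=n-d\ge2$. Writing $M_j$ for its $j$th column and $\|\cdot\|_F$ for the Frobenius norm, we have

$$
\|M_j\|^2=M_{jj}\le1,\qquad \|M\|_F^2=\sum_jM_{jj}=m. \tag{2}
$$

Let $\mathcal D$ be the $\sigma$-field generated by $D$ and the cell labels. Write $\mathbb E_{\mathcal D}$ and $\operatorname{Var}_{\mathcal D}$ for conditional moments, and put $\xi=X-\mathbb E_{\mathcal D}X$. The specification is *saturated*, meaning that $MX=M\xi$. The design may be random, and limits of quantities that depend on it are taken in probability.

Regressing $Y$ on $X^*$ and $D$ gives

$$
\hat\beta=\frac{X^{*\prime}MY}{X^{*\prime}MX^*},\qquad
\hat\sigma^2=\frac{\|M(Y-X^*\hat\beta)\|^2}{m-1},\qquad
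T=\frac{(\hat\beta-\beta_0)\sqrt{X^{*\prime}MX^*}}{\hat\sigma},
$$

where $\beta_0$ is fixed. These quantities may be defined arbitrarily when a denominator vanishes. For a random vector $a$, write

$$
[a]=\max_i\big(\mathbb E_{\mathcal D}\,a_i^4\big)^{1/4}.
$$

**Assumption 1 (Regularity).** There are constants $\sigma>0$ and $K\ge1$, and nonrandom sequences $Q=Q_n>0$ and $\sigma_\nu=\sigma_{\nu,n}\ge0$, such that:

- (i) *(Independence.)* Given $\mathcal D$, the $3n$ variables $\xi_i,\nu_i,u_i$ are independent with mean zero and respective variances $q_i,\sigma_\nu^2,\sigma^2$.
- (ii) *(Fourth moments.)* $[\xi]\le K\sqrt Q$, $[\nu]\le K\sigma_\nu$ and $[u]\le K\sigma$.
- (iii) *(Balance.)* $B_n:=\sum_iM_{ii}q_i/(mQ)\to_p1$.

Section 3.2 checks that the original hypotheses imply this assumption.

**Lemma 1 (Variance of a bilinear form).** *Given $\mathcal D$, let the pairs $(a_i,b_i)$, $1\le i\le n$, be independent, with mean zero and finite fourth moments. The two members of a pair may be dependent. For every $\mathcal D$-measurable matrix $A$,*

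$$
\mathbb E_{\mathcal D}(a'Ab)=\sum_iA_{ii}\,\mathbb E_{\mathcal D}(a_ib_i),\qquad
\operatorname{Var}_{\mathcal D}(a'Ab)\le2[a]^2[b]^2\|A\|_F^2 .
$$

*Proof.* The term $t_{ij}=A_{ij}a_ib_j$ has mean zero unless $i=j$, which gives the mean. Its variance is at most $A_{ij}^2[a]^2[b]^2$ by Cauchy–Schwarz.

If $\{i,j\}\ne\{k,l\}$, then $t_{ij}$ and $t_{kl}$ are uncorrelated. Indeed, either both are diagonal and hence independent, or one is off-diagonal and has an index that occurs only once among $i,j,k,l$. Therefore

$$
\operatorname{Var}_{\mathcal D}(a'Ab)=\sum_i\operatorname{Var}_{\mathcal D}t_{ii}+\sum_{i<j}\operatorname{Var}_{\mathcal D}(t_{ij}+t_{ji})\le2\sum_{i,j}\operatorname{Var}_{\mathcal D}t_{ij}. \qquad\blacksquare
$$

## 3. The non-centrality theorem

### 3.1. Non-centrality

The particular drift $c^2/n$ plays no part in the proof, so we state the theorem without it.

**Theorem 1 (Non-centrality under vanishing noise).** *Let Assumption 1 hold with $\beta=\beta_0$. Suppose that $m\to\infty$, $\sigma_\nu\to0$ and*

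$$
\eta_n:=-\frac{\beta_0\,\sigma_\nu^2\sqrt m}{\sigma\sqrt{Q+\sigma_\nu^2}}\to\eta\in\mathbb R. \tag{3}
$$

*Then $T\Rightarrow N(\eta,1)$.*

*Proof.* Put $s=\sqrt{Q+\sigma_\nu^2}$ and

$$
z=\frac{\xi+\nu}{s},\qquad w=\frac{Mz}{\sqrt m},\qquad v=\frac u\sigma,\qquad h=-\frac{\beta_0\nu}{\sigma},\qquad e=v+h. \tag{4}
$$

Assumption 1(ii) gives $[z]\le2K$, $[v]\le K$ and $[h]\to0$.

Set $H=\|w\|^2=z'Mz/m$, $R=e'Me/m$ and $S=w'e$. Since $MX^*=s\sqrt m\,w$ and $M(Y-X^*\beta_0)=\sigma Me$, least squares gives

$$
\hat\beta-\beta_0=\frac{\sigma S}{s\sqrt m\,H},\qquad (m-1)\hat\sigma^2=\sigma^2\Big(mR-\frac{S^2}{H}\Big).
$$

Hence, whenever the denominator is positive,

$$
T=\frac{S\sqrt{1-1/m}}{\sqrt{HR-S^2/m}},\qquad S=w'v+w'h. \tag{5}
$$

*Step 1: everything except $w'v$ concentrates.* Lemma 1 with $A=M$, together with (2), gives

$$
\begin{aligned}
\mathbb E_{\mathcal D}H&=1+(B_n-1)Q/s^2, &\qquad \operatorname{Var}_{\mathcal D}H&\le2[z]^4/m,\\
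|\mathbb E_{\mathcal D}R-1|&\le[h]^2, & \operatorname{Var}_{\mathcal D}R&\le2[e]^4/m,\\
\mathbb E_{\mathcal D}(w'h)&=\eta_n, & \operatorname{Var}_{\mathcal D}(w'h)&\le2[z]^2[h]^2 .
\end{aligned}
$$

All three variances tend to zero, and $Q\le s^2$. By Chebyshev's inequality and bounded convergence,

$$
H\to_p1,\qquad R\to_p1,\qquad w'h\to_p\eta. \tag{6}
$$

*Step 2: $w'v$ is asymptotically standard normal.* We have $w_j^2=z'Az$ with $A=M_jM_j'/m$. By (2), the trace and the Frobenius norm of this matrix both equal $p_j:=M_{jj}/m$, where $p_j\le1/m$ and $\sum_jp_j=1$.

Lemma 1 bounds the mean of $w_j^2$ by $[z]^2p_j$ and its variance by $2[z]^4p_j^2$. Thus $\mathbb E_{\mathcal D}w_j^4\le3[z]^4p_j^2$, and Jensen's inequality gives

$$
\sum_j\mathbb E_{\mathcal D}|w_j|^3\le3[z]^3\sum_jp_j^{3/2}\le24K^3m^{-1/2}. \tag{7}
$$

Let $\varphi_j$ be the characteristic function of $v_j$ given $\mathcal D$. The variable $v_j$ and a standard normal share their first two moments, and their third absolute moments are at most $K^3$ and $2$. Taylor's formula therefore gives

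$$
|\varphi_j(x)-e^{-x^2/2}|\le\tfrac16(K^3+2)|x|^3\le K^3|x|^3\qquad(x\in\mathbb R).
$$

Given $\mathcal D$, the $v_j$ are independent of one another and of $w$. Also $|\prod a_j-\prod b_j|\le\sum|a_j-b_j|$ for complex numbers of modulus at most one. So for each real $t$, by (7),

$$
\Big|\mathbb E\,e^{\mathrm it\,w'v}-\mathbb E\,e^{-t^2H/2}\Big|
\le\mathbb E\,\Big|\prod_j\varphi_j(tw_j)-\prod_je^{-t^2w_j^2/2}\Big|
\le24K^6|t|^3\,\mathbb E\,m^{-1/2}\to0 .
$$

Since $H\ge0$ and $H\to_p1$, we have $\mathbb E\,e^{-t^2H/2}\to e^{-t^2/2}$. Lévy's theorem yields $w'v\Rightarrow N(0,1)$.

By (6), $S\Rightarrow N(\eta,1)$ and $HR-S^2/m\to_p1$. Slutsky's theorem applied to (5) completes the proof. $\blacksquare$

**Remark 1 (Leverage is a conclusion).** By (6) and (7),

$$
\max_j\frac{(MX^*)_j^2}{X^{*\prime}MX^*}=\frac{\max_jw_j^2}{H}\to_p0 .
$$

This is the leverage limit in Lemma 3 of Halkiewicz (2026). Taking $\nu=0$ gives the corresponding limit for the true treatment, which that paper assumes.

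### 3.2. The local drift

We now recover the original theorem. The list below contains only those of its hypotheses that are needed. That paper writes $\mathcal G_{K_n}$ or $\mathcal D_n$ for conditioning on the fixed-effect design.

**Corollary 1 (Halkiewicz, 2026, Theorem 2).** *Let $\beta=\beta_0$, let $Q=\mathbb E\xi_i^2$ be the population within variance, and suppose the following.*

- *(a) (Drift.) $d/n\to\rho\in[0,1)$, $nQ\to\tau^2\in(0,\infty)$ and $\sigma_\nu^2=c^2/n$ with $c\ge0$.*
- *(b) (Treatment.) Given $\mathcal D$, the $\xi_i$ are independent with variances $q_i$ and fourth moments at most $\kappa_\xi q_i^2$. Moreover, one of the following holds:*
  - *(B1) $q_i=Q$ for all $i$;*
  - *(B2) $q_i\le c_1Q$ for all $i$, $\sum_iq_i/(nQ)\to_p1$ and $\max_i|M_{ii}-m/n|\to_p0$.*
- *(c) (Regression error.) Given $\mathcal D$, the vector $u$ is independent of $X$. Its coordinates are independent, with mean zero, variance $\sigma^2>0$ and fourth moments at most $\kappa_u$.*
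- *(d) (Measurement error.) Given $\mathcal D$, the vector $\nu$ is independent of $(X,u)$. Its coordinates are independent, with mean zero, variance $\sigma_\nu^2$ and fourth moments at most $C_\nu\sigma_\nu^4$.*

*Then (1) holds.*

In the original paper, (b) is Condition (B) and (d) is Assumption 2 with $r=2$. Item (c) follows from its i.i.d. sampling, exogeneity and Condition (C), together with the homoskedasticity and conditional independence stated in its Theorem 2.

*Proof.* Items (b)–(d) give Assumption 1(i)–(ii) directly. Under (B1), $B_n=1$ by (2). Under (B2), $M_{ii}=(m/n)(1+o_p(1))$ uniformly in $i$, because $m/n\to1-\rho>0$. Hence $B_n=(1+o_p(1))\sum_iq_i/(nQ)\to_p1$.

Finally, (a) gives $m\to\infty$, $\sigma_\nu\to0$ and

$$
\eta_n=-\frac{\beta_0c^2\sqrt{1-d/n}}{\sigma\sqrt{nQ+c^2}}, \tag{8}
$$

which tends to the $\eta$ of (1). Theorem 1 applies. $\blacksquare$

**Remark 2 (Where $\sqrt{1-\rho}$ comes from).** Under (B1), the correlation between $z_i$ and $e_i$ is $(\eta+o(1))/\sqrt m$, and $S/\sqrt{mHR}$ is their sample partial correlation. As in Fisher (1924), removing $d$ controls costs $d$ observations. The factor $\sqrt{1-\rho}$ is the limit of $\sqrt{m/n}$.

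### 3.3. The slope estimator and local power

The same calculation recovers Corollary 1 and Proposition 1 of Halkiewicz (2026). Write $\lambda=\tau^2/(\tau^2+c^2)$ and $\tau^{*2}=(1-\rho)(\tau^2+c^2)$.

**Corollary 2 (Law of the slope).** *Under (a)–(d) with $\beta=\beta_0$, we have $\hat\beta\Rightarrow N(\lambda\beta_0,\sigma^2/\tau^{*2})$.*

**Proposition 1 (Local power).** *Under (a)–(d) with $\beta=\beta_0+b/\sqrt{nQ}$ for fixed $b\in\mathbb R$,*

$$
T\Rightarrow N\Big(\eta+\frac b\sigma\sqrt{(1-\rho)\lambda},\ 1\Big).
$$

Both proofs are in the Appendix. The first rescales $S/H$, and the second changes only the vector $h$.

## 4. Extensions

Throughout this section, Assumption 1 holds, $\beta=\beta_0$ and $m\to\infty$.

**Boundary values of $\tau^2$ and $\rho$.** Let $\sigma_\nu^2=c^2/n$ with $c>0$. Expression (8) converges whenever $d/n\to\rho\in[0,1]$ and $nQ\to\tau^2\in[0,\infty]$. Theorem 1 therefore gives (1) on this whole range. The non-centrality is $-\beta_0c\sqrt{1-\rho}/\sigma$ at $\tau^2=0$, and it is zero if $\tau^2=\infty$ or $\rho=1$. At $\rho=1$, Assumption 1(iii) still follows from (B1), but our deduction of it from (B2) requires $\rho<1$.

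**Other noise rates.** Expression (3) is the finite-sample calibration proposed by Halkiewicz (2026). Theorem 1 justifies it along every sequence with vanishing noise on which it converges. For example, if $Q$ is fixed, $d/n\to\rho$ and $\sigma_\nu^2=c^2/\sqrt n$, then

$$
T\Rightarrow N\Big(-\frac{\beta_0c^2\sqrt{1-\rho}}{\sigma\sqrt Q},\ 1\Big).
$$

## 5. Discussion

The non-central limit needs independent coordinates, bounded standardized fourth moments, homoskedastic errors, vanishing noise and diverging residual degrees of freedom. The fixed effects enter only through the identities (2) and the balance ratio $B_n$. The proof therefore applies to any set of controls whose span contains the conditional mean of the treatment. Independence of the within variation $\xi_i$ is what makes a leverage assumption unnecessary, so the argument does not cover a fixed treatment vector whose within variation is concentrated on a few observations.

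## References

Billingsley, P. (1995). *Probability and Measure*, 3rd ed. Wiley.

Cattaneo, M. D., Jansson, M., Newey, W. K. (2018). Alternative asymptotics and the partially linear model with many regressors. *Econometric Theory* 34, 277–301. arXiv:1505.08120.

Fisher, R. A. (1924). The distribution of the partial correlation coefficient. *Metron* 3, 329–332.

Halkiewicz, S. M. S. (2026). Breakdown reliability for saturated fixed-effect inference. arXiv:2608.06053.

Lei, L., Bickel, P. J., El Karoui, N. (2018). Asymptotics for high dimensional regression M-estimates: fixed design results. *Probability Theory and Related Fields* 172, 983–1079. arXiv:1612.06358.

Shah, R. D., Bühlmann, P. (2019). Double-estimation-friendly inference for high-dimensional misspecified models. arXiv:1909.10828, version of September 2019.

Staiger, D., Stock, J. H. (1997). Instrumental variables regression with weak instruments. *Econometrica* 65, 557–586.

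Stock, J. H., Yogo, M. (2005). Testing for weak instruments in linear IV regression. In Andrews, D. W. K., Stock, J. H. (eds.), *Identification and Inference for Econometric Models*, 80–108. Cambridge University Press.

Whittle, P. (1960). Bounds for the moments of linear and quadratic forms in independent variables. *Theory of Probability and Its Applications* 5, 302–305.

## Appendix. Proofs for Section 3.3

### Proof of Corollary 2 (law of the slope)

The proof of Theorem 1 gives $\hat\beta-\beta_0=\sigma S/(s\sqrt m\,H)$, with $S\Rightarrow N(\eta,1)$ and $H\to_p1$. By (a), $ms^2\to\tau^{*2}$. Hence

$$
\hat\beta-\beta_0\Rightarrow N\big(\sigma\eta/\tau^*,\ \sigma^2/\tau^{*2}\big),
$$

and $\sigma\eta/\tau^*=-\beta_0c^2/(\tau^2+c^2)=-(1-\lambda)\beta_0$. $\blacksquare$

### Proof of Proposition 1 (local power)

In (4), take $h=\{(\beta-\beta_0)\xi-\beta_0\nu\}/\sigma$. Then $M(Y-X^*\beta_0)=\sigma Me$ still holds, each $h_i$ is a centered function of $(\xi_i,\nu_i)$, and

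$$
[h]\le \frac K\sigma\Big(\frac{|b|}{\sqrt n}+|\beta_0|\sigma_\nu\Big)\to0 .
$$

The proof of Theorem 1 is therefore unchanged except for one mean:

$$
\mathbb E_{\mathcal D}(w'h)=\eta_n+\frac b\sigma\sqrt{\frac mn\cdot\frac Q{s^2}}\;B_n\ \to_p\ \eta+\frac b\sigma\sqrt{(1-\rho)\lambda}. \qquad\blacksquare
$$
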